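# Tail probabilities for empirical likelihood under finite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood for a mean is usually calibrated by its $\chi^2$ limit. This paper finds the factor by which that calibration understates the tail probability, for IID data of fixed dimension with finite nonsingular variance and for every critical value $t=o(n)$. The factor is explicit, up to an arbitrarily small relative change in $t$. For $p>2$, the relative error vanishes for all $t=O(n^{1-2/p})$ if and only if $\Pr(\|X\|>y)=o(y^{-p})$. For Gaussian data there is a sharp transition at $t=n/(2\log n)$. Past the point where empirical likelihood fails, no test matches both the level and the pattern of errors of the Gaussian test under all small perturbations of the distribution. For bounded data with a nonzero fifth central moment, the quartic log likelihood already fails at $t\asymp n^{3/5}$.

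## 1 Introduction

This paper determines how far into the tail one can trust the $\chi^2$ calibration of empirical likelihood. Let $W$ be minus twice the log empirical likelihood ratio at the true mean of $n$ observations in $\mathbb R^d$. Owen (1990) proved that $W$ has a $\chi^2_{(d)}$ limit when the variance is finite and nonsingular. Under the same assumption we describe the ratio $\Pr(W>t)/\Pr(\chi^2_{(d)}>t)$ for all $t=o(n)$. That ratio governs the accuracy of small $p$-values.

The question is suggested by Owen (2012), who replaced the logarithm by a quartic polynomial, either near zero or everywhere, to obtain a self-concordant problem. His last example draws the ordinary and quartic regions at level $1-10^{-10}$ and finds neither credible. Both statistics are Bartlett correctable (DiCiccio et al., 1991; Corcoran, 1998). That property concerns absolute errors at a fixed level, so it does not say where either calibration breaks down.

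The answer depends on the part of the sample space where the logarithm needs extending. For a centered observation $X$, the function $1+\lambda^{\mathsf T}X$ has mean one, and it would be a likelihood ratio if it were never negative. We show that the mean of its negative part accounts for the tail error.

The closest results are for self-normalized sums. The normal approximation to Student's statistic has vanishing relative error for squared critical values $t=o(n^{1-2/p})$, given $p\in(2,3]$ moments (Shao, 1999; Jing et al., 2003). Shao and Zhou (2016) extend this to Studentized $U$-statistics. Liu and Shao (2013) reach $t=o(n^{1/3})$ for Hotelling's $T^2$ with slightly more than three moments. For skewed data those ranges stop at $n^{1/3}$, however many moments exist. For empirical likelihood we find that the exponent $1-2/p$ continues for every $p>2$.

Likelihood ratios in exponential families have accurate tails over a long range (Woodroofe, 1978). Mykland (1995, 1999) viewed the dual of empirical likelihood as a likelihood and related Bartlett identities to large deviations. His work suggests good behavior for bounded data, and our main concern is with unbounded data. Kitamura (2001) treats empirical likelihood on the logarithmic scale, which does not determine relative errors. Camponovo and Otsu (2018) obtain relative error results for a different statistic, based on exponential tilting.

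Our proofs use the conjugate distribution method, as in Jing et al. (2003). They also integrate a change of measure over the parameter, a device used by Siegmund and Yakir (2000) and Chan and Lai (2003).

Section 2 sets up the notation. Section 3 gives the tail formula and its consequences, and Section 4 proves the formula. Section 5 shows that the resulting range is optimal in a sense defined there. Section 6 treats polynomial log likelihoods, including the quartic.

## 2 Empirical likelihood and its dual

Let $X,X_1,\dots,X_n\in\mathbb R^d$ be IID from $P$, with $d$ fixed. By affine invariance we take $P$ to be *standardized*, meaning that $\mathbb EX=0$ and $\mathbb E XX^{\mathsf T}=I$. The statistic is
$$
W=-2\log\max\Bigl\{\prod_{i=1}^n nw_i \Bigm| w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_iX_i=0\Bigr\},
$$
with $W=\infty$ if no strictly positive weights are feasible. Write $y_+=\max(y,0)$ and $\log0=-\infty$. Then
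$$
W=2\sup_{\lambda\in\mathbb R^d}\ell(\lambda),\qquad \ell(\lambda)=\sum_{i=1}^n\log\bigl((1+\lambda^{\mathsf T}X_i)_+\bigr).
$$
This is the usual duality when $0$ is in the relative interior of the convex hull of the data (Owen, 2001). Otherwise a separating direction shows that both sides are infinite. The function $\ell$ is concave and $\ell(0)=0$.

Define
$$
m(\lambda)=\mathbb E(-1-\lambda^{\mathsf T}X)_+,\qquad M(\lambda)=\mathbb E(1+\lambda^{\mathsf T}X)_+=1+m(\lambda).
$$
The function $m$ is convex and nonnegative with $m(0)=0$, so it is nondecreasing along rays. Let $\sigma$ be the uniform probability on the unit sphere, which is $\{-1,1\}$ when $d=1$. For $r\ge0$ put
$$
\mathcal I_n(r)=\int M(ru)^n\,\sigma(du)\ge1,\qquad \Delta_n(r)=n\,\mathbb E(r\|X\|-1)_+ .
$$
Throughout, $t=t_n\ge0$ is the critical value, and
$$
\rho=\sqrt{t/n},\qquad \alpha=\alpha(t)=\Pr(\chi^2_{(d)}>t).
$$

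## 3 The tail formula

**Theorem 1.** *Let $P=P_n$ be standardized distributions on $\mathbb R^d$ under which $\|X\|^2$ is uniformly integrable, and let $t=o(n)$. Then for every $\epsilon\in(0,1)$,*
$$
(1-o(1))\,\mathcal I_n\bigl((1-\epsilon)\rho\bigr)\le\frac{\Pr(W>t)}{\alpha(t)}\le(1+o(1))\,\mathcal I_n\bigl((1+\epsilon)\rho\bigr). \tag{1}
$$

Every fixed standardized distribution satisfies the hypothesis, including lattice distributions. Since the sequences are arbitrary, (1) holds uniformly over any range $0\le t\le o(n)$ and any uniformly square integrable family. The lower bound shows that the $\chi^2$ calibration is never asymptotically conservative there.

The proof is in Section 4. To apply the theorem we compare $\mathcal I_n$ with $\Delta_n$.

**Lemma 1.** *Fix $0<s<s'<1$ and let $r\to0$. There is $c>0$, depending only on $s$, $s'$ and $d$, such that for large $n$ we have $\mathcal I_n(sr)\le\mathcal I_n(r)^{s'}$ and*
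$$
c\,\Delta_n(sr)\le c\,nr\,\mathbb E\bigl(\|X\|;\,sr\|X\|>1\bigr)\le\log\mathcal I_n(r)\le\Delta_n(r). \tag{2}
$$

*Proof.* Convexity gives $m(sru)\le s\,m(ru)$, and $m(ru)\le r\to0$. Thus $M(sru)\le M(ru)^{s'}$ for large $n$, and Jensen's inequality gives the first claim.

The outer inequalities in (2) are immediate. For the middle one, Jensen's inequality gives $\log\mathcal I_n(r)\ge(n/2)\int m(ru)\,\sigma(du)$. If $sr\|X\|>1$ and $-u^{\mathsf T}X\ge s'\|X\|$, then $-1-ru^{\mathsf T}X\ge(s'-s)r\|X\|$. These $u$ form a cap whose measure is positive and does not depend on $X$. □

**Corollary 1.** *Under the conditions of Theorem 1:*

- *if $\Delta_n((1+\epsilon)\rho)\to0$ for some $\epsilon>0$, then $\Pr(W>t)/\alpha\to1$;*
- *if $\Pr(W>t)/\alpha\to1$, then $\Delta_n((1-\epsilon)\rho)\to0$ for every $\epsilon\in(0,1)$;*
- *if $\Delta_n((1-\epsilon)\rho)\to\infty$ for some $\epsilon\in(0,1)$, then $\Pr(W>t)/\alpha\to\infty$.*

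*Proof.* Combine (1) and (2), using $\epsilon/2$ in the lower bound of (1). □

**Corollary 2.** *Let $P$ be fixed and standardized, and let $t=o(n)$.*

*(a) For $p>2$, $\Pr(W>t)/\alpha\to1$ holds for all $t=O(n^{1-2/p})$ if and only if $\Pr(\|X\|>y)=o(y^{-p})$.*

*(b) Suppose that $-\log\Pr(\|X\|>y)\sim cy^q$ with $c,q>0$, and put $t_*=n(c/\log n)^{2/q}$. Then $\Pr(W>t)/\alpha$ tends to $1$ if $\limsup t/t_*<1$, and to $\infty$ if $\liminf t/t_*>1$. For Gaussian data, $t_*=n/(2\log n)$.*

*(c) Suppose that $d=1$, that $y^p\Pr(\pm X>y)\to c_\pm<\infty$ with $p>2$, and that $t=sn^{1-2/p}$ with $s>0$. Then*
$$
\frac{\Pr(W>t)}{\alpha}\to\frac12\exp\Bigl(\frac{c_+s^{p/2}}{p-1}\Bigr)+\frac12\exp\Bigl(\frac{c_-s^{p/2}}{p-1}\Bigr).
$$

*Proof.* We have
$$
\Delta_n(r)=nr\int_{1/r}^\infty\Pr(\|X\|>y)\,dy\ge n\Pr(\|X\|>2/r).
$$
The tail condition in (a) gives $\Delta_n(r)=o(nr^p)$. Conversely, $\Delta_n(2n^{-1/p})\to0$ implies that condition. In (b), $\Delta_n(r)=n\exp(-(c+o(1))r^{-q})$. Both parts now follow from Corollary 1. In (c), $m(\pm r)=(c_\mp+o(1))r^p/(p-1)$, and we let $\epsilon\to0$ in (1). □

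## 4 Proof of Theorem 1

### 4.1 Preliminaries

By passing to subsequences we may assume that $t$ is bounded or that $t\to\infty$.

Suppose first that $t$ is bounded. Uniform integrability gives $S_n=n^{-1/2}\sum_iX_i\xrightarrow{\mathrm d}N(0,I)$, along with $\max_i\|X_i\|=o_p(\sqrt n)$ and $n^{-1}\sum_iX_iX_i^{\mathsf T}=I+o_p(1)$. Hence $\ell(\theta/\sqrt n)=\theta^{\mathsf T}S_n-\|\theta\|^2/2+o_p(1)$ uniformly on bounded sets. Concavity then yields $W=\|S_n\|^2+o_p(1)$. Also $\Delta_n(2\rho)\le4t\,\mathbb E(\|X\|^2;2\rho\|X\|>1)\to0$. All three members of (1) therefore tend to one.

From now on $t\to\infty$, and we write $x=\sqrt t=\sqrt n\rho$. With $\omega=2\pi^{d/2}/\Gamma(d/2)$,
$$
\alpha\sim\omega(2\pi)^{-d/2}x^{d-2}e^{-t/2}. \tag{3}
$$
Uniform integrability and $\rho\to0$ imply
$$
\mathbb E\min(\rho^2\|X\|^2,\rho^3\|X\|^3)=o(\rho^2). \tag{4}
$$
Below, $o(\cdot)$ terms have deterministic bounds that are uniform in $\lambda$ and in the direction $u$. They and the constants $C$ may depend on parameters that have been fixed, unless we say otherwise.

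Fix $\kappa>0$. Call $X$ *small* if $\rho\|X\|\le\kappa$ and *large* otherwise. For fixed $\gamma\ge0$ and $\|\lambda\|\le2\rho$, let
$$
f_\lambda(X)=(1+\lambda^{\mathsf T}X)_++\gamma\rho\|X\|\,1\{X\text{ large}\}.
$$
Let $Q_\lambda$ have density $f_\lambda/\mathbb Ef_\lambda$ with respect to $P$. Write $\mathbb E_\lambda$ for expectation under IID sampling from $Q_\lambda$, and put $Y=\log f_\lambda(X)$.

With $y=\lambda^{\mathsf T}X$, each of
$$
f_\lambda-1-y,\qquad f_\lambda Y-y-y^2/2,\qquad f_\lambda Y^2-y^2,\qquad f_\lambda|Y|^3
$$
is at most $C\min(\rho^2\|X\|^2,\rho^3\|X\|^3)$ in absolute value. So (4) gives
$$
\begin{gathered}
\mathbb Ef_\lambda=1+o(\rho^2),\qquad \mathbb E_\lambda Y=\|\lambda\|^2/2+o(\rho^2),\\
\operatorname{var}_\lambda Y=\|\lambda\|^2+o(\rho^2),\qquad \mathbb E_\lambda|Y|^3=o(\rho^2).
\end{gathered} \tag{5}
$$
Similarly $\mathbb E_\lambda(1+|Y|^3;X\text{ large})=o(\rho^2)$. The statements about $Y$ in (5) therefore also hold conditionally on $X$ being small.

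Let $g(y)=e^{-y}1\{y>0\}$, and let $\varphi_\eta$ be the $N(0,\eta)$ density.

**Lemma 2.** *Let $U$ be a sum of IID variables. Suppose that $\operatorname{var}U\sim\eta t$ for a fixed $\eta>0$, and that the third absolute central moments of the terms sum to $o(t)$. Then, uniformly in $b\in\mathbb R$,*
$$
x\,\mathbb Eg(U-b)=\varphi_\eta(z)+\frac{o(1)}{1+z^2},\qquad z=\frac{b-\mathbb EU}{x}.
$$

*Proof.* Let $v^2=\operatorname{var}U$ and let $\Gamma_3$ be the sum of third moments. The nonuniform Berry–Esseen inequality (Petrov, 1995, Chapter 5) states that
$$
|\Pr(U-\mathbb EU\le vy)-\Phi(y)|\le C\,\Gamma_3v^{-3}(1+|y|)^{-3}.
$$
Here $\Gamma_3v^{-3}=o(1/x)$. For $x\ge1$ and $0\le y\le s/x$, we have $1+z^2\le2(1+s^2)(1+(z+y)^2)$. Taylor's theorem for $\Phi$ now gives
$$
x\Pr(b<U\le b+s)=s\varphi_\eta(z)+o(1)\frac{1+s^4}{1+z^2}
$$
uniformly in $s\ge0$. Integrate this against $e^{-s}ds$. □

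**Lemma 3.** *Outside an event of probability $o(\alpha)$,*
$$
\frac1n\sum_{i\text{ small}}X_iX_i^{\mathsf T}=I+o(1),\qquad\frac\rho n\sum_{i\text{ small}}\|X_i\|^3=o(1). \tag{6}
$$

*Proof.* For a unit vector $u$, let $\xi_i=(\rho u^{\mathsf T}X_i)^21\{X_i\text{ small}\}$. These variables are bounded. By (4), $\mathbb E\xi_i\sim\rho^2$ and $\mathbb E\xi_i^2=o(\rho^2)$. Thus $\mathbb E\exp(s\sum_i\xi_i)=\exp(st+o(t))$ for each fixed real $s$. Chernoff's inequality gives $\Pr(|\sum_i\xi_i-t|>\delta t)=o(e^{-t})$ for each $\delta>0$.

Finitely many $u$ determine the matrix. The same argument applies to $\rho^3\|X_i\|^31\{X_i\text{ small}\}$, whose mean is $o(\rho^2)$. Finally let $\delta\to0$ slowly enough. □

### 4.2 The upper bound

Take $\kappa=1/(1+\epsilon/2)$ and fix $\gamma>0$. The extra term in $f_\lambda$ keeps it away from zero, which removes the singularity of the logarithm.

**Step 1: locating the multiplier.** Let
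$$
Z=\frac1{n\rho}\sum_{i\text{ small}}X_i,\qquad J=\frac1t\sum_{i\text{ large}}\log(1+3\rho\|X_i\|)\ge0.
$$
By (4), $\mathbb E\exp(t(\theta^{\mathsf T}Z+2J))=\exp(t\|\theta\|^2/2+o(t))$ for each fixed $\theta$.

Let $0<\delta<1/2$ and take a finite $\sqrt\delta$-net of the ball of radius 2. If $\|Z\|^2/2+2J>1/2+\delta$, then
$$
\theta^{\mathsf T}Z-\|\theta\|^2/2+2J>(1+\delta)/2
$$
for the net point $\theta$ nearest to the projection of $Z$ on that ball. By Chernoff's inequality this event has probability $o(\alpha)$. Letting $\delta\to0$ slowly, we obtain an event $G$ with $\Pr(G^c)=o(\alpha)$ on which (6) holds and $\|Z\|^2/2+2J\le1/2+o(1)$.

For all real $y$, $\log((1+y)_+)\le y-y^2/2+|y|^3/3$. So on $G$, for $\|\theta\|\le3$,
$$
\frac{\ell(\rho\theta)}t\le\frac{\|Z\|^2}2+J-\frac{\|\theta-Z\|^2}2+o(1)\le\frac12-J-\frac{\|\theta-Z\|^2}2+o(1). \tag{7}
$$
This is negative when $\|\theta\|=3$. By concavity, $\ell(\rho\theta)<0$ for all $\|\theta\|\ge3$.

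On $G\cap\{W>t\}$, choose $\hat\lambda$ with $\ell(\hat\lambda)>t/2$. The second bound in (7) gives $J=o(1)$ and $\hat\lambda=\rho(Z+o(1))$. The first then gives $\|Z\|=1+o(1)$.

**Step 2: an integral bound.** On the ball $\|\lambda\|\le(1+\epsilon/4)\rho$, the quantity $1+\lambda^{\mathsf T}X$ is bounded away from zero for small $X$. By (6), the function
$$
\ell_{\rm s}(\lambda)=\sum_{i\text{ small}}\log(1+\lambda^{\mathsf T}X_i)
$$
has Hessian $-n(I+o(1))$ there. Its gradient at zero is $n\rho Z$. On $G\cap\{W>t\}$ it therefore has an interior maximizer $\lambda^*=\rho(Z+o(1))$.

Put
$$
U(\lambda)=\sum_{i=1}^n\log f_\lambda(X_i),\qquad S(\lambda)=n^{-1/2}\nabla\ell_{\rm s}(\lambda).
$$
Fix $\delta>0$ and suppose that $\|\lambda-\lambda^*\|\le\delta/\sqrt n$. Then $\ell_{\rm s}(\lambda)\ge\ell_{\rm s}(\lambda^*)-\delta^2\ge\ell_{\rm s}(\hat\lambda)-\delta^2$. Also $\|\lambda-\hat\lambda\|=o(\rho)$, so $f_\lambda(X_i)\ge(1+\hat\lambda^{\mathsf T}X_i)_+$ for every large $X_i$. It follows that
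$$
U(\lambda)>b:=t/2-\delta^2,\qquad S(\lambda)=-\sqrt n(\lambda-\lambda^*)+o(1).
$$

Let $\chi$ be a Lipschitz probability density supported in the ball of radius $\delta$. Let $\Lambda$ be the shell $\{ru:\|u\|=1,\ |r/\rho-1|\le\epsilon_n\}$, where $\epsilon_n\to0$ slowly enough. On $G\cap\{W>t\}$ we have shown that
$$
n^{d/2}\int_\Lambda1\{U(\lambda)>b\}\,\chi(S(\lambda))\,d\lambda\ge1-o(1).
$$
Take expectations and change measure, noting that $f_\lambda>0$. This gives
$$
\Pr(W>t)\le o(\alpha)+(1+o(1))\,n^{d/2}e^{-b}\int_\Lambda(\mathbb Ef_\lambda)^n\,\mathbb E_\lambda\bigl(g(U-b)\chi(S)\bigr)\,d\lambda. \tag{8}
$$

**Step 3: the radial integral.** We claim that, uniformly in $u$ and in $b\in\mathbb R$,
$$
\sqrt n\,x\int_{|r/\rho-1|\le\epsilon_n}\mathbb E_{ru}\bigl(g(U-b)\chi(S)\bigr)\,dr\le(2\pi)^{-d/2}+o(1). \tag{9}
$$

The function $f=f_{ru}(X)$ is Lipschitz in $r$, and $\gamma\kappa\le f\le C\rho\|X\|$ for large $X$. For almost every $r$, both
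$$
\partial_rf-u^{\mathsf T}X\quad\text{and}\quad\partial_r(f\log f)-u^{\mathsf T}X-r(u^{\mathsf T}X)^2
$$
are bounded in absolute value by $C\min(\rho\|X\|^2,\rho^2\|X\|^3)$. Hence $\partial_r\mathbb Ef=o(\rho)$ and $\partial_r\mathbb E_{ru}U=n\rho(1+o(1))$.

The variable $z=(b-\mathbb E_{ru}U)/x$ thus has derivative $-\sqrt n(1+o(1))$ in $r$. The left side of (9) equals $(1+o(1))\int H_n(z)\,dz$, where
$$
H_n(z)=x\,\mathbb E_{ru}\bigl(g(U-b)\chi(S)\bigr)
$$
on the range of $z$, and $H_n=0$ elsewhere. Lemma 2 and (5) give $H_n(z)\le C/(1+z^2)$.

Fix $z_0$ and consider $|z|\le z_0$, so that $r$ varies by $O(n^{-1/2})$. The mean $\mathbb E_{ru}S=\sqrt n\,\mathbb E(X;X\text{ small})/\mathbb Ef$ then equals $w+o(1)$, for a vector $w$ that does not depend on $z$. The vector $w$ need not be bounded.

We have $S=n^{-1/2}\sum_iV_i$, where $V=X1\{X\text{ small}\}/(1+\lambda^{\mathsf T}X)$. Under $Q_\lambda$, the variance of $V$ tends to $I$ and $\|V\|^2$ is uniformly integrable. By (4), $\mathbb E_\lambda(Y-\lambda^{\mathsf T}V)^2=o(\rho^2)$.

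Fix $\eta\in(0,1/2)$. Call the last $\lfloor\eta n\rfloor$ observations *late* and the others *early*. Let $S'$ and $U'$ be the centered contributions of the early observations to $S$ and $U$. Let $S''$ be the centered late contribution to $S$. By the central limit theorem, $(S',U'/x)$ is asymptotically distributed as $(\xi,u^{\mathsf T}\xi)$, with $\xi\sim N(0,(1-\eta)I)$.

Now $|\chi(S)-\chi(S'+w)|\le C\|S''\|+o(1)$. Condition on the late observations and apply Lemma 2 to the early ones. This shows that replacing $\chi(S)$ by $\chi(S'+w)$ changes $H_n(z)$ by at most $C\sqrt\eta+o(1)$, with $C$ free of $\eta$. Next condition on the early observations and apply Lemma 2 to the late ones. We obtain
$$
H_n(z)\le\mathbb E\bigl(\varphi_\eta(z-u^{\mathsf T}\xi)\,\chi(\xi+w)\bigr)+C\sqrt\eta+o(1).
$$
The passage to the normal limit is uniform in $z$ and $w$, because the test functions are uniformly bounded and Lipschitz.

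The first term integrates over $z$ to $\mathbb E\chi(\xi+w)\le(2\pi(1-\eta))^{-d/2}$. Therefore
$$
\int H_n\le(2\pi(1-\eta))^{-d/2}+Cz_0\sqrt\eta+C/z_0+o(1).
$$
Letting $\eta\to0$ and then $z_0\to\infty$ proves (9).

**Step 4: conclusion.** Let $r_1=(1+\epsilon/2)\rho$, $r_2=(1+\epsilon)\rho$ and $\beta=n\rho\,\mathbb E(\|X\|;X\text{ large})$. On $\Lambda$ we have $(\mathbb Ef_{ru})^n\le M(r_1u)^ne^{\gamma\beta}$. Insert (9) into (8), using $d\lambda=\omega r^{d-1}dr\,\sigma(du)$ and (3). The result is
$$
\Pr(W>t)/\alpha\le(1+o(1))\,e^{\delta^2}e^{\gamma\beta}\,\mathcal I_n(r_1).
$$
Lemma 1 with $s=r_1/r_2$ gives $\mathcal I_n(r_1)\le\mathcal I_n(r_2)^{s'}$ and $\beta\le C\log\mathcal I_n(r_2)$. Here $s'<1$ and $C$ depend only on $\epsilon$ and $d$. Choose $\gamma\le(1-s')/C$, so that $e^{\gamma\beta}\mathcal I_n(r_1)\le\mathcal I_n(r_2)$. Since $\delta$ is arbitrary, the upper bound follows.

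### 4.3 The lower bound

For this bound we cannot enlarge $f_\lambda$, and observations near the singularity of the logarithm can make the curvature of $\ell$ very large. We condition on those observations and use only a lower bound on curvature.

Take $\kappa=1/4$ and $\gamma=0$, so that $\mathbb Ef_\lambda=M(\lambda)$. Fix $\eta\in(0,1/4)$, put $R=\eta^{-1/3}$, and define early and late observations as before. All multipliers lie in the ball $D=\{\|\lambda\|\le2\rho\}$.

By (5) and continuity, for each $u$ there is a smallest $r(u)\in[\rho/2,2\rho]$ with $n\mathbb E_{r(u)u}Y=t/2$. It is measurable in $u$, and $r(u)=\rho(1+o(1))$. Write $\lambda_u=r(u)u$.

**Step 1: conditioning.** Let $\mathcal N$ index the observations that are both late and small, and let $N=|\mathcal N|$. Let $\mathcal G$ be generated by $\mathcal N$ and the $X_i$ with $i\notin\mathcal N$. Put $M^\circ(\lambda)=\mathbb E(1+\lambda^{\mathsf T}X\mid X\text{ small})$, and split $\ell=\ell_0+\ell_1$, where
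$$
\ell_0(\lambda)=\sum_{i\notin\mathcal N}\log f_\lambda(X_i)+N\log M^\circ(\lambda),\qquad
\ell_1(\lambda)=\sum_{i\in\mathcal N}\log\frac{1+\lambda^{\mathsf T}X_i}{M^\circ(\lambda)}.
$$
Since $\mathbb E(e^{\ell_1(\lambda)}\mid\mathcal G)=1$, every $\mathcal G$-measurable $F\ge0$ satisfies
$$
\mathbb E\bigl(Fe^{\ell_0(\lambda)}\bigr)=M(\lambda)^n\,\mathbb E_\lambda F. \tag{10}
$$

Under $Q_\lambda$ and given $\mathcal G$, the terms of $\ell_1(\lambda)$ are IID with mean
$$
K(\lambda)=\frac{\mathbb E(f_\lambda\log f_\lambda\mid X\text{ small})}{M^\circ(\lambda)}-\log M^\circ(\lambda).
$$
Because $\mathbb E(X\mid X\text{ small})=o(\rho)$, differentiation gives $\|\nabla K\|\le C_0\rho$ on $D$, with $C_0$ depending only on $d$.

Let $G_0\in\mathcal G$ be the event that $N\ge(1-\rho)\lfloor\eta n\rfloor$ and that $\ell_0(\lambda)+(1-2\eta)n\|\lambda\|^2/2$ is concave on $D$. Its probability under $Q_{\lambda_u}$ tends to one. The condition on $N$ follows from Markov's inequality. By the law of large numbers and (4), the early small terms of $\ell_0$ have Hessian $-n((1-\eta)I+o_p(1))$ uniformly on $D$. All its other terms are concave.

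Let $T$ be the average of $X_i1\{X_i\text{ small}\}$ over the early observations. Its mean under $Q_\lambda$ is
$$
\tau(\lambda)=\mathbb E(X+XX^{\mathsf T}\lambda;X\text{ small})/M(\lambda).
$$
The numerator is $O(\rho)$ with derivative $I+o(1)$, while $M$ is 1-Lipschitz and tends to one. So $\|\tau(\lambda)-\tau(\lambda')\|\ge\|\lambda-\lambda'\|/2$ on $D$ for large $n$.

Define the $\mathcal G$-measurable quantities
$$
\zeta_u=\frac{t/2-\ell_0(\lambda_u)-NK(\lambda_u)}x,\qquad
\mathcal U=\Bigl\{u:\|T-\tau(\lambda_u)\|\le\frac R{\sqrt n},\ |\zeta_u|\le R\Bigr\}.
$$
By Chebyshev's inequality, the condition on $T$ fails under $Q_{\lambda_u}$ with probability at most $2d/R^2$.

Under that distribution, $\ell_0(\lambda_u)+NK(\lambda_u)=\mathbb E_{\lambda_u}(\ell(\lambda_u)\mid\mathcal G)$ is a sum of $n$ independent terms with total mean $t/2$. The early terms are copies of $Y$. A late term equals $Y$ if $X$ is large and is $O(\rho^2)$ otherwise, so its variance is $o(\rho^2)$. By (5), $\zeta_u\xrightarrow{\mathrm d}N(0,1-\eta)$ under $Q_{\lambda_u}$, uniformly in $u$.

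**Step 2: a conditional inequality.** Put $a=4C_0\eta R$, and
$$
\psi_j(z)=\varphi_\eta(|z|+ja),\qquad v_t=\frac1\omega\Bigl(\frac{2\pi}{(1-3\eta)t}\Bigr)^{(d-1)/2}.
$$
We claim that on $G_0$,
$$
\Pr(W>t\mid\mathcal G)\ge(1-o(1))\frac{e^{-t/2}}{xv_t}\int_{\mathcal U}e^{\ell_0(\lambda_u)}\psi_2(\zeta_u)\,\sigma(du). \tag{11}
$$

We may suppose that $\mathcal U$ contains a point $u_0$. The closed ball $B\subset D$ of radius $4R/\sqrt n$ about $\lambda_{u_0}$ contains $\lambda_u$ for all $u\in\mathcal U$. On $B$ we have $N|K(\lambda)-K(\lambda_{u_0})|\le ax$. Let $\mu$ maximize $\ell_0$ over $B$, and set
$$
y=\min\Bigl(\ell_0(\mu),\ \sup_{u\in\mathcal U}\ell_0(\lambda_u)+\sqrt x\Bigr),\qquad z=\frac{t/2-y-NK(\lambda_{u_0})}x .
$$
Then $|z|\le R+a+1$, and $s_u:=y-\ell_0(\lambda_u)\ge0$ on $\mathcal U$.

If $\ell_1(\mu)>t/2-y$ then $W>t$. Tilt the observations in $\mathcal N$ by $\mu$ and apply Lemma 2, using the conditional form of (5). This yields
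$$
\Pr(W>t\mid\mathcal G)\ge(1-o(1))\,e^{y-t/2}\psi_1(z)/x. \tag{12}
$$

For $u\in\mathcal U$ we have $|\zeta_u-z-s_u/x|\le a$. Since $\log\psi_1$ is Lipschitz on bounded sets,
$$
\psi_2(\zeta_u)\le\psi_1(z+s_u/x)\le\psi_1(z)e^{Cs_u/x}.
$$
Thus (11) follows from (12) once we show that
$$
\int_{\mathcal U}e^{-(1-C/x)s_u}\,\sigma(du)\le(1+o(1))v_t. \tag{13}
$$

If $y<\ell_0(\mu)$, then $s_u\ge\sqrt x$ on $\mathcal U$ and (13) is immediate. If $y=\ell_0(\mu)$, put $\hat u=\mu/\|\mu\|$. Strong concavity on the convex set $B$ gives
$$
s_u\ge\frac{(1-2\eta)n}2\|\lambda_u-\mu\|^2\ge\frac{(1-2\eta)n}2\,r(u)\|\mu\|\,\|u-\hat u\|^2.
$$
Here $n\,r(u)\|\mu\|\sim t$. The integral in (13) is then at most $\int\exp(-(1-3\eta)t\|u-\hat u\|^2/2)\,\sigma(du)$, which is asymptotic to $v_t$. This proves (11).

**Step 3: conclusion.** Take expectations in (11) and use (10):
$$
\Pr(W>t)\ge(1-o(1))\frac{e^{-t/2}}{xv_t}\int M(\lambda_u)^n\,\mathbb E_{\lambda_u}\bigl(\psi_2(\zeta_u);G_0,\,u\in\mathcal U\bigr)\,\sigma(du).
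$$
By Step 1, the inner expectation is at least $c_\eta-o(1)$, where
$$
c_\eta=\int_{-R}^R\psi_2(z)\varphi_{1-\eta}(z)\,dz-\frac{2d}{R^2\sqrt{2\pi\eta}}.
$$
As $\eta\to0$, we have $a/\sqrt\eta\to0$ and $R^2\sqrt\eta\to\infty$. Hence $\psi_2$ is an approximate identity and $c_\eta\to(2\pi)^{-1/2}$.

Also $M(\lambda_u)\ge M((1-\epsilon)\rho u)$ for large $n$. With (3) we find, for small $\eta$, that
$$
\Pr(W>t)/\alpha\ge\bigl(\sqrt{2\pi}\,c_\eta(1-3\eta)^{(d-1)/2}-o(1)\bigr)\,\mathcal I_n((1-\epsilon)\rho).
$$
Letting $\eta\to0$ completes the proof of Theorem 1. □

## 5 Optimality of the range

One might hope that a correction, or a different statistic, would extend the range in Corollary 1. Matching the level alone is too weak a requirement, since a test that ignores the data can do that. We take as a benchmark the test that rejects when $n\|\bar X\|^2>t$, applied to $N(0,I)$ data. When that test errs, $\bar X/\rho$ lies near the unit sphere in a uniformly random direction.

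Let $t\to\infty$ with $t=o(n)$. Call a sequence of possibly randomized tests, with rejection events $A_n$, *tail accurate* under $P_n$ if

- $\Pr(A_n)/\alpha(t)\to1$, and
- the conditional law of $\bar X/\rho$ given $A_n$ converges to $\sigma$.

For $d=1$, the second condition asks for equal tails and the usual first order critical distance.

Fix a standardized $P$. A *small perturbation* of $P$ is a sequence of mean zero distributions with $P_n\le(1+o(1))P$ as measures. Their variances tend to $I$, and their tails are asymptotically no heavier than those of $P$. In the next theorem $\Delta_n$ is computed under $P$.

**Theorem 2.** *Let $P$ be fixed and standardized, and let $t\to\infty$ with $t=o(n)$.*

*(a) If $\Delta_n((1+\epsilon)\rho)\to0$ for some $\epsilon\in(0,1)$, then the test $\{W>t\}$ is tail accurate under every small perturbation of $P$.*

*(b) If $\Delta_n((1-\epsilon)\rho)\not\to0$ for some $\epsilon\in(0,1)$, then there are two small perturbations of $P$ such that no sequence of tests is tail accurate under both.*

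The tests in (b) may depend on $P$. The construction hides a small mass far from the origin, following the idea of Bahadur and Savage (1956).

*Proof of (a).* Standardizing $P_n$ multiplies $X$ by $I+o(1)$, and the hypothesis then holds for $P_n$ with $\epsilon/2$. So $\Pr(W>t)\sim\alpha$. Apply Section 4.2 with $\epsilon/2$ in place of $\epsilon$. By Lemma 1, $\beta\to0$ and $(\mathbb Ef_\lambda)^n\to1$ uniformly on $\Lambda$, for every fixed $\gamma$.

Let $F$ be a closed subset of the sphere. On the event $Z/\|Z\|\in F$, we may restrict $\Lambda$ in (8) to directions within $o(1)$ of $F$. Then (9) gives
$$
\limsup\Pr(W>t,\ Z/\|Z\|\in F)/\alpha\le\sigma(F).
$$
Since $\|Z\|=1+o(1)$ on $G\cap\{W>t\}$, the conditional law of $Z$ converges to $\sigma$.

It remains to replace $Z$ by $\bar X/\rho$. For large $X_i$,
$$
(1+\hat\lambda^{\mathsf T}X_i)_+\le4\rho\|X_i\|\le(4/\gamma)f_\lambda(X_i).
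$$
If $\gamma\ge4$ and some observation is large, we may therefore raise $b$ in (8) by $\log(\gamma/4)$. Hence $\limsup\Pr(W>t,\text{ some }X_i\text{ large})/\alpha\le4/\gamma$. Let $\gamma\to\infty$. When no observation is large, $Z=\bar X/\rho$. □

*Proof of (b).* Let $L=1/((1-\epsilon)\rho)$, and note that $\mathbb E(\|X\|;\|X\|>L)=o(\rho)$. Let $P'$ have density proportional to $(1+\theta_0^{\mathsf T}X)1\{\|X\|\le L\}$ with respect to $P$. Choose $\theta_0$ to make the mean zero. This linear equation gives $\theta_0=o(\rho)$, so $P'$ is a small perturbation. Write $\Sigma'$ for its variance.

Partition $\mathbb R^d$ into finitely many cones, each having a unit vector $e$ with $e^{\mathsf T}y\ge(1-\epsilon/2)\|y\|$ throughout the cone. Let $H$ be the part of $\{\|X\|>L\}$ in the cone that makes $\mathbb E(\|X\|;H)$ largest. Put
$$
v=-\mathbb E(X;H),\qquad \nu=n\rho\|v\|,\qquad\theta=(\Sigma')^{-1}v.
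$$
Since $\|v\|\ge(1-\epsilon/2)\mathbb E(\|X\|;H)$, there is a constant $c>0$ with
$$
\nu\ge c\,\Delta_n((1-\epsilon)\rho),\qquad nP(H)\le(1-\epsilon/2)\nu.
$$
Define
$$
P''=\frac{(1+\theta^{\mathsf T}X)P'+P|_H}{1+P(H)}.
$$
It has mean zero. It is a small perturbation because $\theta=o(\rho)$.

Pass to a subsequence on which $\nu$ is bounded away from zero and $v/\|v\|\to u$. Suppose that $A_n$ is tail accurate under both $P'$ and $P''$. Let $B_n=A_n\cap\{\|\bar X/\rho-u\|<\epsilon/4\}$. Under either distribution, $\Pr(B_n)/\alpha$ tends to the same positive limit.

By Lemma 3, applied after standardizing $P'$, we have $\sum_i(\theta^{\mathsf T}X_i)^2\le2n\|\theta\|^2=o(\nu)$ outside an event of $P'$-probability $o(\alpha)$. On the rest of $B_n$,
$$
\sum_{i=1}^n\log(1+\theta^{\mathsf T}X_i)\ge n\theta^{\mathsf T}\bar X-o(\nu)\ge(1-\epsilon/4-o(1))\nu.
$$
Also $(1+P(H))^{-n}\ge e^{-(1-\epsilon/2)\nu}$. Therefore
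$$
\Pr\nolimits_{P''}(B_n)\ge e^{(\epsilon/4-o(1))\nu}\bigl(\Pr\nolimits_{P'}(B_n)-o(\alpha)\bigr),
$$
which contradicts the equality of the limits. □

## 6 Polynomial log likelihoods

For even $k\ge2$, let $h_k(y)=\sum_{j=1}^k(-y)^j/j$ be the Taylor polynomial of $-\log(1+y)$. Define
$$
W_k=2\min\Bigl\{\sum_{i=1}^nh_k(nw_i-1)\Bigm|\sum_{i=1}^nw_i=1,\ \sum_{i=1}^nw_iX_i=0\Bigr\},
$$
where negative weights are allowed. The case $k=4$ is the quartic statistic of Corcoran (1998) and Owen (2012). For bounded data, Corollary 1 calibrates $W$ at every $t=o(n)$. The polynomial versions have a shorter range.

**Theorem 3.** *Let $P$ be fixed and standardized, with bounded support, and let $k\ge2$ be even. If $t\to\infty$ and $n\rho^{k+1}\to s\in[0,\infty)$, then*
$$
\frac{\Pr(W_k>t)}{\alpha(t)}\to\int\cosh\Bigl(\frac{s\,\mathbb E(u^{\mathsf T}X)^{k+1}}{k+1}\Bigr)\sigma(du).
$$

*Proof.* We have $h_k''(-z)=(1-kz^{k-1}+(k-1)z^k)/(1-z)^2$. This is positive for $z\ne1$ by the arithmetic-geometric mean inequality, and it extends to $k(k-1)/2$ at $z=1$. Being a positive polynomial in one variable, $h_k''$ is bounded away from zero.

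All observations are small for large $n$, so $Z=\bar X/\rho$. Work on the event $G$ of Section 4.2, where $\|Z\|\le2$. By Hoeffding's inequality we may also assume that the sample moments of order $k+1$ are within $o(1)$ of their means. The discarded events have probability $o(\alpha)$.

By (6), the maximizer of $\ell$ is $\hat\lambda=\rho(Z+o(1))$. The empirical likelihood weights satisfy
$$
y_i:=nw_i-1=(1+\hat\lambda^{\mathsf T}X_i)^{-1}-1=-\hat\lambda^{\mathsf T}X_i+O(\rho^2).
$$
Hence $h_k'(y_i)=-(1+\hat\lambda^{\mathsf T}X_i)+O(\rho^k)$. Any other feasible vector $y'$ has $\sum_i(1+\hat\lambda^{\mathsf T}X_i)(y_i'-y_i)=0$. Strong convexity then shows that $\sum_ih_k(y_i)$ exceeds the constrained minimum by $O(n\rho^{2k})=o(1)$.

Because $h_k(y)=-\log(1+y)+y^{k+1}/(k+1)+O(y^{k+2})$, we obtain
$$
W_k/2=W/2-q(Z)+o(1),\qquad q(z)=s\,\mathbb E(z^{\mathsf T}X)^{k+1}/(k+1).
$$
Apply Theorem 2(a) at $t+2c$, for each constant $c$. The measures $\Pr(W>t+2c,\,Z\in\cdot)/\alpha(t)$ converge weakly to $e^{-c}\sigma$. Since $q$ is continuous and bounded on $\|z\|\le2$, it follows that $\Pr(W_k>t)/\alpha(t)\to\int e^{-q}d\sigma$. This is the stated limit because $q$ is odd. □

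Unless all moments of order $k+1$ vanish, the calibration of $W_k$ thus ends at $t\asymp n^{(k-1)/(k+1)}$. This is $n^{1/3}$ for the quadratic and $n^{3/5}$ for the quartic. By Corollary 2(a), ordinary empirical likelihood goes beyond $n^{3/5}$ whenever the data have more than five moments.

## 7 Conclusions

For IID data with finite variance and $t=o(n)$, the tail error of empirical likelihood is governed by $\mathbb E(-1-\lambda^{\mathsf T}X)_+$ at $\|\lambda\|\approx\sqrt{t/n}$. Roughly, the $\chi^2$ calibration holds as long as the sample is unlikely to contain a point more than $\sqrt{n/t}$ standard deviations from the mean. Theorem 2 shows that every test meets the same barrier if it is to be tail accurate under small perturbations.

The results also apply to estimating equations at a fully specified parameter value, taking $X$ to be the standardized estimating function. They are asymptotic and give no rate. They do not cover profiled nuisance parameters, growing $d$, or $t$ proportional to $n$.
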